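# THE WORST-CASE ERROR OF NON-IMPROVABLE PROJECTIONS IN CONVEX LEAST SQUARES MONTE CARLO

Claude

*Autonomous unpublished manuscript*

The basis-free least squares Monte Carlo method of Hinz improves a convex fit by using its maximum with an affine function, and stops when no such step helps. We study the largest factor, over all samples of size $n$, by which the squared error at such a stop exceeds that of the best convex fit, allowing $k$ affine functions in the maximum. For fixed $k$, this factor is asymptotic to $n^2/(16k)$ in the plane and to $n^2/(4k)$ in each dimension $d\ge4$. For $d\ge 4$ and all $k\le n$, its order is $1+(n-k)^3/(nk)$. For $k=1$, a loss of order $n^2$ also occurs for independent samples in dimension five, drawn from a law which depends on $n$ and has a convex regression function.

**1. Introduction.** Backward induction in stochastic control requires a conditional expectation at every time step. The least squares Monte Carlo method [8], [11] replaces it by a regression on simulated data. If the conditional expectation is known to be convex, one can regress on the cone of all convex functions and avoid choosing a basis.

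Hinz [6] proposed to approach this projection through a sequence of small problems (see also [2]). The current fit $\phi$ is replaced by the best element of the cone spanned by the constants, $\phi$ and $\phi\vee l$, where $l$ is affine. A fit which no $l$ improves is called *non-improvable*. Proposition 6.4 of [6] identifies it with the best convex fit under two conditions. The affine pieces of $\phi$ must partition the sample, and on each part every convex function must be a sum of affine functions and their positive parts. The second condition is automatic on the line. In higher dimensions, [6] relies on numerical evidence and gives no bound on the possible loss.

The statistical theory of convex regression [7], [10] concerns the exact minimizer. Guarantees for iterative max-affine fitting, such as [4], are local and make assumptions on the distribution of the data. The work closest to our question compares measures. From dimension two on, positive parts of affine functions do not suffice to test the convex order; see Elton and Hill [3], Pinelis [9] and Guéant [5]. Tests by maxima of a limited number of affine functions go back to Blackwell [1]. Read as regression data, the example of [9] already gives a non-improvable fit whose squared error is $16/9$ times the optimal one. We know of no earlier result on how large this ratio can be.

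In this work, we show that the ratio is at most of order $n^2$ for every sample of size $n$, and we construct samples which reach this order in every dimension $d\ge2$. The leading constant is determined for all $d\neq3$. We also treat the natural strengthening of the method, in which $k$ affine functions enter the maximum together. For $d\ge4$, it has a bounded ratio if and only if $n-k=O(n^{2/3})$.

Section 2 introduces the setting. Section 3 states the main theorem and constructs the samples, and Section 4 turns to independent samples. Section 5 concludes, and the remaining proofs are collected in Section 6.

**2. Convex projection and non-improvability.** Let $(Z,Z')$ be one step of a Markov process on $\mathbb R^d$. The function $Tf(z)=\mathbb E(f(Z')\mid Z=z)$ is to be approximated from transitions $(z_i,z_i')$, $i=1,\dots,n$. Only the *states* $z_i$ and the *responses* $y_i=f(z_i')$ enter the regression. A *sample* is therefore any list of $n$ pairs $(z_i,y_i)\in\mathbb R^d\times\mathbb R$. States may repeat.

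Write $\mathcal C$ for the convex functions $\mathbb R^d\to\mathbb R$ and $\mathcal L$ for the affine ones. Within the Euclidean scalar product and norm of $\mathbb R^n$, a function stands for its vector of values at the states. Put
$$F(g)=\|y-g\|^2,$$
and let $\hat\phi$ minimize $F$ on $\mathcal C$. Its value vector is the projection of $y$ onto a closed convex cone.

We call $\phi\in\mathcal C$ *$k$-non-improvable* if, for all $l_1,\dots,l_k\in\mathcal L$, it minimizes $F$ on the cone spanned by the constants of either sign, $\phi$ and $\phi\vee l_1\vee\dots\vee l_k$. For $k=1$ this is the notion of [6]. In terms of the residual $r=y-\phi$, it means that
$$\langle r,1\rangle=\langle r,\phi\rangle=0,\qquad \langle r,\phi\vee l_1\vee\dots\vee l_k\rangle\le0\quad\text{for all } l_1,\dots,l_k\in\mathcal L. \tag{2.1}$$
These conditions are linear in $r$. Hence offering many such maxima in one basis, as the implementation in [6] does, leaves $\phi$ optimal.

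Take every $l_j$ equal to $\lambda l$, divide by $\lambda$, and let $\lambda\to\infty$. This gives the first of the relations
$$\langle r,l^+\rangle\le0,\qquad \langle r,l\rangle=0\qquad\text{for all } l\in\mathcal L. \tag{2.2}$$
The second follows by applying the first to $\pm l$ plus a large constant.

For $1\le k\le n$, let $\Gamma_{d,k}(n)$ be the smallest $\Gamma\ge1$ such that
$$F(\phi)\le\Gamma\,F(\hat\phi)$$
for every sample of size $n$ with states in $\mathbb R^d$ and every $k$-non-improvable $\phi$. On a finite subset of a line, each convex function is a sum of affine functions and their positive parts. Thus (2.1) and (2.2) give $\Gamma_{1,k}(n)=1$.

**Example** Following [9], assign the response $-1$ to the vertices of a triangle, $2$ to its edge midpoints and $-3$ to its centroid. By Popoviciu's inequality, $\phi=0$ is $1$-non-improvable, with $F(\phi)=24$. The best convex fit equals $1/2$ at the six boundary points and $-3$ at the centroid, so $F(\hat\phi)=27/2$.

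**3. The worst-case error ratio.** Our main result is the following.

THEOREM 3.1. *Let $1\le k\le n$.*

(a) *In every dimension,*
$$\Gamma_{d,k}(n)\le\Big(\frac n{2\sqrt k}+\sqrt n\Big)^2 .$$
*If $d\ge2$ and $n\ge3k+8$, then $\Gamma_{d,k}(n)\ge (n-3k-5)^2/(16k)$.*

(b) *For fixed $k$ and $n\to\infty$,*
$$\Gamma_{2,k}(n)\sim\frac{n^2}{16k},\qquad \Gamma_{3,k}(n)\ge(1-o(1))\frac{n^2}{9k},\qquad \Gamma_{d,k}(n)\sim\frac{n^2}{4k}\quad(d\ge4).$$

(c) *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge4$,*
$$c_1\Big(1+\frac{(n-k)^3}{nk}\Big)\le\Gamma_{d,k}(n)\le c_2\Big(1+\frac{(n-k)^3}{nk}\Big).$$

The upper bounds need neither of the two conditions of [6]. In particular, if some convex function interpolates the data, then so does every non-improvable fit.

**3.1. A family of samples.** As in [9], positive residuals will lie on the boundary of a polytope. Here the polytope is a pyramid, which appears in Section 3.2, and the residuals gather near its apex on two different scales.

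Let $d\ge2$, and let $Q\subset\mathbb R^d$ be a $d$-dimensional polytope with $v$ vertices. Suppose that distinct facets $Q_0,\dots,Q_m$ are *visible* from the origin. This means that there are $h_i\in\mathcal L$ with
$$h_i(0)=1,\qquad h_i\le0\ \text{ on }Q,\qquad h_i=0\ \text{ on }Q_i .$$
Let $c$ be the average of the vertices of $Q$, and let $q_i$ be the average of the vertices of $Q_i$. For $0<t<1/v$, put
$$t_0=t^2,\qquad t_1=\dots=t_m=t,\qquad x_i=t_iq_i,\qquad w=0\vee h_0\vee\dots\vee h_m .$$
Since $h_j(q_i)<0$ for $j\ne i$, we have
$$w=0\ \text{ on }Q,\qquad w(0)=1,\qquad w(x_i)=h_i(x_i)=1-t_i>h_j(x_i)\quad(j\neq i). \tag{3.1}$$

Let $A(\psi)$ and $A_i(\psi)$ be the averages of a function $\psi$ over the vertices of $Q$ and of $Q_i$. Introduce the linear functionals
$$J_i(\psi)=(1-t_i)\psi(0)+t_iA_i(\psi)-\psi(x_i),\qquad D(\psi)=A(\psi)-\psi(c).$$
By (3.1), they vanish on the space $V=\mathcal L+\mathbb Rw$. So does
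$$R=(m-k)(1-t)J_0-\sum_{i=1}^mJ_i-mtD. \tag{3.2}$$
The construction rests on the following inequality, proved in Section 6.

PROPOSITION 3.2. *Let $m\ge k+2$. For all sufficiently small $t$, we have $R(\psi)\le0$ whenever $\psi$ is a maximum of $k+1$ elements of $V$.*

We also need a convex competitor. Given $\mu>0$, define
$$g_\mu=0\vee(L-\mu)h_0\vee(L+1)h_1\vee\dots\vee(L+1)h_m .$$
By (3.1), we can take $L>\mu$ so large, depending on $t$, that $(L-\mu)h_0$ attains this maximum at $x_0$. The functional $R$ is a weighted sum of point evaluations. Its weights, and the values of $g_\mu-Lw$, are as follows.

| point | weight in $R$ | $g_\mu-Lw$ |
|---|---|---|
| $0$ | $-(1-t)(k+(m-k)t^2)$ | $1$ |
| $x_0$ | $-(m-k)(1-t)$ | $-\mu(1-t^2)$ |
| $x_1,\dots,x_m$ | $1$ | $1-t$ |
| $c$ | $mt$ | $0$ |
| vertices of $Q$ | $O(t)$, at most $mt^2-mt/v<0$ | $0$ |

Let $s\ge1$ and $n\ge s+m+v+2$. As states, take $s$ copies of the origin, the points $x_0,\dots,x_m$, the vertices of $Q$, and enough copies of $c$ to reach size $n$. Define $r\in\mathbb R^n$ by sharing each weight equally among the copies of its point, so that $\langle r,\cdot\rangle=R$. Set
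$$\phi=Lw,\qquad y=\phi+r .$$
For small $t$, Proposition 3.2 gives (2.1), so $\phi$ is $k$-non-improvable. As $t\to0$, the table shows that
$$F(\phi)\to(m-k)^2+m+\frac{k^2}s,\qquad F(g_{m-k})\to s\Big(1+\frac ks\Big)^2 .$$
In the limit, the competitor errs only at the origin. We conclude that
$$\Gamma_{d,k}(n)\ge\frac{s\,(m-k)^2}{(s+k)^2}\qquad\text{if } m\ge k+2,\quad n\ge s+m+v+2. \tag{3.3}$$
All lower bounds of Theorem 3.1 come from (3.3) by a choice of $Q$ and $s$. For $k=s=1$ and $n=m+v+3$, the states are distinct.

**3.2. Samples with an affine fit.** With one more dimension, the poor fit can be made constant. Replace each state $z$ by $(z,w(z))\in\mathbb R^{d+1}$ and use $r$ as the response. The new states lie in the pyramid with base $Q\times\{0\}$ and apex $(0,1)$.

Affine functions of $(z,w(z))$ are the elements of $V$. Hence the zero function is $k$-non-improvable for this *lifted* sample. The convex function
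$$G_\mu(z,\zeta)=g_\mu(z)-L\zeta \tag{3.4}$$
takes the values in the last column of the table, so both errors computed above are unchanged.

**Remark** Suppose that the affine least squares fit of a sample is non-improvable. Run the algorithm of [6] from an affine function, with static basis elements which generate the cone $\mathcal L$. By (2.2), the first step returns the affine fit, and so does every later step, whichever affine functions are tried. Thus, on the lifted samples, the algorithm actually reaches the poor fit.

**4. Independent samples.** The loss also occurs for simulated data, with $Tf$ convex.

THEOREM 4.1. *For every sufficiently large $n$, there are a transition kernel on $\mathbb R^5$, a law of $Z$ and a linear $f$ such that $Tf$ is convex and the following holds for $n$ independent transitions. The best convex fit satisfies*
$$\mathbb E\|\hat\phi-Tf\|^2\le\mathbb E\|y-Tf\|^2=101 .$$
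*With probability at least $1/100$, the affine least squares fit $\phi$ is $1$-non-improvable and satisfies $\|\phi-Tf\|^2\ge n^2/5$.*

Here the kernel and the law depend on $n$, and $|Tf|$ is of order $n$ at one of the possible states. The order $n^2$ cannot be increased. Indeed, whenever $Tf$ is convex, Theorem 3.1(a) gives
$$\|\phi-Tf\|\le(n/2+\sqrt n+1)\,\|y-Tf\|$$
for every non-improvable $\phi$.

If the data are only required to be close to a convex function, then one fixed law defeats the method at all large sample sizes.

THEOREM 4.2. *Let $d\ge3$, $k\ge1$ and $\eta>0$. There is a compactly supported law on $\mathbb R^d\times\mathbb R$, with a bounded density, for which independent sampling has the following property. Almost surely, for all large $n$, the affine least squares fit $\phi$ is $k$-non-improvable and $F(\hat\phi)\le\eta F(\phi)$.*

The regression function of this law is not claimed to be convex. Since the law has a density, the failure does not depend on repeated states or on states in special position.

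**5. Conclusion.** Non-improvability guarantees a squared error within a factor of order $n^2$ of the optimum. In every dimension $d\ge2$, it guarantees no smaller order. Maxima with a fixed number $k$ of affine functions gain a factor of order $k$. For $d\ge4$, a bounded factor requires all but $O(n^{2/3})$ of the $n$ affine functions which suffice to represent the best fit itself. The leading constant in dimension three remains open, with our bounds placing it between $1/9$ and $1/4$.

**6. Appendix: Proofs.** We begin with the upper bounds. Let $\phi$ be $k$-non-improvable, let $g\in\mathcal C$, and put
$$r=y-\phi,\qquad e=y-g,\qquad u=g-\phi=r-e .$$
We must bound $\|r\|$ by a multiple of $\|e\|$, and we may assume $r\ne0$. Define
$$P=\{i:r_i>0\},\quad N=\{i:r_i<0\},\quad M=\sum_Pr_i=\sum_N|r_i|,\quad \rho^2=\sum_Pr_i^2 .$$
Both $P$ and $N$ are non-empty. Note also that $\langle r,u\rangle\le0$ implies $\|r\|\le\|e\|$.

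LEMMA 6.1. *For each $\tau\in\mathbb R$,*
$$\frac kn\sum_Pr_i(u_i+\tau)^+\le\sum_N|r_i|(u_i+\tau)^+ . \tag{6.1}$$
*If $|P|\le k$, then $\|r\|\le\|e\|$. In all cases, $\|r\|\le\big(n/(2\sqrt k)+\sqrt n\big)\|e\|$.*

*Proof.* Take $I\subset P$ of size $\min(k,|P|)$. For $i\in I$, let $l_i$ support $g+\tau$ at $z_i$, and put $\psi=\phi\vee\bigvee_{i\in I}l_i$. Then $0\le\psi-\phi\le(u+\tau)^+$, with equality on the right at $z_i$ for $i\in I$. By (2.1),
$$\sum_Ir_i(u_i+\tau)^+\le\sum_N|r_i|(u_i+\tau)^+ .$$
Averaging over $I$ gives (6.1). If $I=P$, a large $\tau$ gives $\langle r,u\rangle\le0$, which proves the second claim.

For $\eta\ge0$, put $W_\eta=\sum_Pr_i(u_i-\eta)^+$. From $r=u+e$ we get $\rho^2\le W_\eta+\rho(\eta\sqrt n+\|e\|)$. Moreover, $\|r\|^2\le\rho^2+M^2$ and $M^2\le|P|\rho^2$. Hence
$$\rho\le\sqrt{W_\eta}+\eta\sqrt n+\|e\|,\qquad\|r\|\le\sqrt{|P|+1}\,\rho . \tag{6.2}$$
If $r_i<0<u_i$, then $|e_i|=|r_i|+u_i$. Therefore
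$$\sum_N|r_i|u_i^+\le\tfrac14\|e\|^2 . \tag{6.3}$$
Now (6.1) gives $W_0\le n\|e\|^2/(4k)$. The last claim follows from (6.2), since $|P|+1\le n$. □

The next lemma sharpens this bound when $k$ is close to $n$.

LEMMA 6.2. *If $j=n-k\le n/8$, then $\|r\|^2\le(6+64j^3/n^2)\|e\|^2$.*

*Proof.* By Lemma 6.1 we may assume $|P|>k$, so that $|N|<j$. Put $\delta=j/n$ and let $\tau>0$. Since $r_iu_i=r_i^2-r_ie_i\ge-e_i^2/4$, the left side of (6.1) is at least
$$(1-\delta)\tau M-\tfrac14\sum_Pe_i^2 .$$
For $i\in N$, we have $(u_i+\tau)^+=\tau-\min(\tau,|r_i|+e_i)$. Checking the two cases of this minimum shows that
$$|r_i|\min(\tau,|r_i|+e_i)\ge\tfrac12|r_i|\min(\tau,|r_i|)-\tfrac12e_i^2 .$$
Thus (6.1) implies
$$\sum_N|r_i|\min(\tau,|r_i|)\le2\delta\tau M+\|e\|^2 . \tag{6.4}$$

First choose $\tau=M/(2j)$. The indices in $N$ with $|r_i|<\tau$ contribute at most $M/2$ to $M$, so the left side of (6.4) is at least $\tau M/2$. As $\delta\le1/8$, we obtain $M^2\le8j\|e\|^2$.

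Next choose $\tau=(\sum_Nr_i^2)^{1/2}$. Then (6.4) reads $\tau^2\le2\delta\tau M+\|e\|^2$, and so
$$\sum_Nr_i^2\le(2\delta M+\|e\|)^2\le(2+64j^3/n^2)\|e\|^2 .$$
Finally, (6.2) and the bound on $W_0$ give $\rho\le2\|e\|$. □

In the plane, counting triangles improves the constant.

LEMMA 6.3. *Let $d=2$ and $\eta>0$. There is a constant $C_\eta$, depending only on $\eta$, such that*
$$\|r\|\le\Big(\frac{n+1}{4\sqrt k}+\eta n+C_\eta\sqrt n\Big)\|e\| .$$

*Proof.* By Lemma 6.1 we have $e\neq0$, so we may scale to $\|e\|=1$. Let $K$ be the convex hull of the $z_i$ with $i\in N$. It contains every $z_i$ with $i\in P$, since otherwise a separating $l$ would violate (2.2). If $K$ lies in a line, then (2.2) gives $\langle r,u\rangle\le0$ as in dimension one. So suppose that $K$ has interior points.

Put $\tilde g=\phi\vee(g-\eta)$ and $X=\{i\in N:u_i>\eta\}$. Since $|e_i|>\eta$ on $X$, we have $|X|\le\eta^{-2}$. Let $\bar g$ be the largest convex function on $K$ which agrees with $\tilde g$ at the $z_i$, $i\in N$. Then $\bar g\ge\tilde g\ge\phi$ on $K$. There is a triangulation of $K$, with vertices among these points, on each triangle $\sigma$ of which $\bar g$ equals an affine function $l_\sigma$. We have $l_\sigma\le\bar g$ on $K$.

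We claim that, for every $p\in\mathbb R^2$,
$$\#\{\sigma:l_\sigma(p)>\phi(p)\}\le|N|+|X|+1. \tag{6.5}$$
The inequalities are strict, so we may assume that $p$ lies on no line through two vertices. At most one triangle contains $p$. Every other triangle $\sigma$ has a vertex $a$ such that the ray from $p$ through $a$ runs inside $\sigma$ either just before or just after $a$. Each vertex has at most one triangle of either kind. In the second case, $a=\lambda p+(1-\lambda)z$ with $z\in\sigma$ and $0<\lambda<1$. If $l_\sigma(p)>\phi(p)$, then
$$\tilde g(a)=l_\sigma(a)>\lambda\phi(p)+(1-\lambda)\phi(z)\ge\phi(a),$$
so $a=z_i$ for some $i\in X$. This proves (6.5).

Call $\{i\in X:l_\sigma(z_i)>\phi(z_i)\}$ the *pattern* of $\sigma$. Split the triangles of each pattern into groups of size $k$ and at most one smaller group. Summing over all groups $B$, put
$$\chi=\sum_B\Big(\bigvee_{\sigma\in B}l_\sigma-\phi\Big)^+ .$$
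Then $\langle r,\chi\rangle\le0$ by (2.1), and $\chi\ge(u-\eta)^+$ on $P$. On $N$, each summand is at most $(u-\eta)^+$, so $\chi$ vanishes on $N\setminus X$. By (6.5), at most $(|N|+|X|+1)/k+2^{|X|}$ summands are non-zero at any $i\in X$. With (6.3), we obtain
$$W_\eta\le\frac{|N|}{4k}+C_\eta' .$$
Insert this in (6.2) and use $(|P|+1)|N|\le(n+1)^2/4$. □

We now turn to the lower bounds, in the notation of Section 3.1. Let $\psi$ be a maximum of finitely many elements of $V$, which we call its *pieces*. A piece is *active* where it equals $\psi$. Subtracting a piece active at $x_i$, or at $c$, shows that
$$J_i(\psi)\ge0\quad(0\le i\le m),\qquad D(\psi)\ge0 .$$

LEMMA 6.4. *Let $t$ be sufficiently small, depending only on $Q$. If one piece of $\psi$ is active at both $x_i$ and $x_j$, where $1\le i<j\le m$, then*
$$2(1-t)J_0(\psi)\le J_i(\psi)+J_j(\psi)+tD(\psi).$$

*Proof.* Subtracting that piece changes none of the functionals. So we may assume $\psi\ge0$ and $\psi(x_i)=\psi(x_j)=0$.

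No facet contains both $q_i$ and $q_j$, so $q=(q_i+q_j)/2$ is interior to $Q$. Hence $q=\sum_a\beta_aa$ is a convex combination of all vertices with weights $\beta_a\ge\beta>0$. One $\beta$ serves for all pairs of facets.

On $Q$ the pieces are affine and $\psi$ is convex. Let $\ell$ be a piece active at $c$. The numbers $(\psi-\ell)(a)$ are non-negative, and their sum over the vertices is $vD(\psi)$. Therefore
$$\beta A_0(\psi)\le\sum_a\beta_a\psi(a)\le\ell(q)+vD(\psi)\le\tfrac12\big(A_i(\psi)+A_j(\psi)\big)+vD(\psi).$$
For $t\le\beta/(2v)$, it follows that
$$J_0(\psi)\le\psi(0)+t^2A_0(\psi)\le\psi(0)+\tfrac t2\big(A_i(\psi)+A_j(\psi)+D(\psi)\big).$$
Multiply by $2(1-t)$ and use $J_i(\psi)=(1-t)\psi(0)+tA_i(\psi)$, together with the same identity for $j$. □

*Proof of Proposition 3.2.* Assign each $i\in\{1,\dots,m\}$ to a piece active at $x_i$. This gives at most $k+1$ classes. Since $m\ge k+2$, at most $k$ of them are singletons. Arrange any larger class $I$ in a cycle and sum Lemma 6.4 over consecutive pairs:
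$$|I|(1-t)J_0(\psi)\le\sum_{i\in I}J_i(\psi)+|I|\,tD(\psi).$$
The larger classes contain at least $m-k$ indices, and all the functionals are non-negative at $\psi$. Adding these inequalities gives $R(\psi)\le0$. □

*Proof of Theorem 3.1.* The upper bounds in (a) and (b) follow from Lemmas 6.1 and 6.3. Put $j=n-k$. The upper bound in (c) follows from Lemma 6.2 if $j\le n/8$. Otherwise, (a) gives $\Gamma_{d,k}(n)\le9n^2/(4k)\le1152\,j^3/(nk)$.

A sample can be embedded in a higher dimension, with all functions independent of the new coordinates. So $\Gamma_{d,k}(n)$ is non-decreasing in $d$, and we need lower bounds only for $d=2,3,4$. In each case we translate the point of view to the origin and apply (3.3).

For $d=2$, take $v=m+2$ vertices on a parabola. From a point far below, $m+1$ edges are visible. The choice $s=k$, $m=\lfloor(n-k-4)/2\rfloor$ gives the lower bound in (a), and with it the constant $1/16$.

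For $d=3$, take $v$ generic points of the plane whose convex hull is a triangle, and lift them to a paraboloid. The lower facets of their convex hull form a triangulation with $2v-5$ triangles, all visible from far below. Choose $s=k$, $v=\lfloor(n-k+4)/3\rfloor$ and $m=2v-6$. Then $m\sim2n/3$, which gives the constant $1/9$.

For $d=4$, take the convex hull of two regular $\kappa$-gons inscribed in the unit circles of two orthogonal planes. It has $v=2\kappa$ vertices and $\kappa^2$ facets, one for each pair consisting of an edge of either polygon. Every facet is visible from one of two distant opposite points in a generic direction. Hence at least $\kappa^2/2$ facets are visible from one point. For $n\geq3$ and $\kappa=\lceil\sqrt{2n}\rceil$, we have $v+2\le7\sqrt n$, and there are enough visible facets to take $m=n-s-v-2$. The choice $s=k$ gives the constant $1/4$.

It remains to prove the lower bound in (c). If $j<28\sqrt n$, then $j^3/(nk)$ is bounded by an absolute constant, and $\Gamma_{d,k}(n)\ge1$ suffices. Otherwise, use the same polytope with $s=\min(k,\lfloor j/4\rfloor)$. Then $s\ge kj/(8n)$ and $m-k\ge j/2\geq2$, so (3.3) yields
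$$\Gamma_{4,k}(n)\ge\frac{s\,j^2}{16k^2}\ge\frac{j^3}{128\,nk}.\qquad\square$$

*Proof of Theorem 4.1.* Use the last polytope with $\kappa=\lceil n^{4/5}\rceil$ and $m+1=\lceil\kappa^2/2\rceil$. Lift the points to $\mathbb R^5$ as in Section 3.2, keeping their names.

Let $Z$ equal each of $0,x_0,c$ with probability $1/n$, and each vertex with probability $1/(2v)$. Spread the remaining probability equally over $x_1,\dots,x_m$. With an independent fair sign $\xi$, put
$$Z'=\big(G_{n/2}(Z)+\sigma(Z)\xi,\,0,0,0,0\big),$$
where $\sigma$ equals $10$ at the lifted point $0$, equals $1$ at $c$, and vanishes elsewhere. Let $f$ be the first coordinate. Then $Tf=G_{n/2}$ is convex and $\mathbb E\|y-Tf\|^2=101$. Projection onto a closed convex set does not increase distances, so $\|\hat\phi-Tf\|\le\|y-Tf\|$.

Consider the event that

- each of $0,x_0,c$ is drawn exactly once, with $\xi=-1$ at $0$ and $\xi=1$ at $c$;
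- each vertex is drawn $n/(2v)$ times, up to a relative error of at most $n^{-1/20}$;
- none of $x_1,\dots,x_m$ is drawn more than twice.

The second condition fails with probability $o(1)$, by the Chernoff bound. The third fails with probability at most $n^3/m^2=o(1)$. The probability of the event does not depend on $t$, and it tends to $e^{-3}/4>1/100$.

Fix an outcome in this event and let $t\to0$. The states $0,x_0,\dots,x_m$ tend to the apex. The limiting states affinely span $\mathbb R^5$, so the affine fit $\phi$ converges. In the limit, the fits at the apex and on the base are separate problems.

At the apex, the responses are $-9$, $-n/2$ and $n/2+o(n)$ ones, so the fitted value is $o(1)$. On the base, the only non-zero response is a single $1$ at $c$. The fit there is
$$z\mapsto\frac1{n'}\Big(1+(c-\bar z)^\top\Sigma^{-1}(z-\bar z)\Big),$$
where $n'=n/2+o(n)$, $\bar z=c+o(1)$ and $\Sigma=\frac14\mathrm{Id}+o(1)$ are the number, mean and covariance of the base states. It equals $(2+o(1))/n$ on $Q$. These estimates are uniform over the event.

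Fix a large $n$. The event has finitely many outcomes, so for sufficiently small $t$ the following holds for all of them. First, $|\phi(x_0)|\le1$, which gives $\|\phi-Tf\|^2\ge n^2/5$. Second, the sum of the residuals at a point is

- at most $-8$ at $0$, and at most $-1/n$ at each vertex;
- $-b$ at $x_0$, where $0\le b\le n$;
- $\omega_i\in[0,3]$ at $x_i$ for $i\ge1$, where $\Omega=\sum_i\omega_i\le2n$.

Regard $\langle r,\cdot\rangle$ as a functional on functions on $\mathbb R^4$. It vanishes on $V$, and we must show that it is non-positive at every maximum $\psi$ of two elements of $V$. Write
$$\langle r,\cdot\rangle=bJ_0-\sum_{i=1}^m\omega_iJ_i+R' .$$
Then $R'$ vanishes on $V$ and is supported on $0$, $c$ and the vertices. Since $R'(w)=0$, it has no weight at $0$. Hence $b(1-t^2)-(1-t)\Omega\le-8$, and for small $t$ this gives $b\le(1-t)(\Omega-6)$.

By Lemma 6.4, two indices $i\geq1$ with $J_i(\psi)+tD(\psi)<(1-t)J_0(\psi)$ cannot share an active piece. So there are at most two such indices, and
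$$\sum_i\omega_i\big(J_i(\psi)+tD(\psi)\big)\ge(\Omega-6)(1-t)J_0(\psi)\ge bJ_0(\psi).$$
Thus $\langle r,\psi\rangle\le(R'+2ntD)(\psi)$. The functional $R'+2ntD$ vanishes on $V$ and is supported on $c$ and the vertices. Its weight at each vertex is at most $-1/n+4nt$, which is negative for small $t$. Subtracting from $\psi$ a piece active at $c$ shows that its value at $\psi$ is non-positive. □

*Proof of Theorem 4.2.* Take a polytope in $\mathbb R^{d-1}$ with sufficiently many visible facets, and let $s=k$. Section 3.2 provides a sample $(z_i,r_i)_{i\le n_0}$ with states in $\mathbb R^d$ and all $r_i\ne0$, and a convex function $G$, such that
$$\sum_i(r_i-G(z_i))^2<\eta\sum_ir_i^2,\qquad\sum_ir_i\psi(z_i)\le0 \tag{6.6}$$
for every maximum $\psi$ of $k+1$ affine functions. The states with $r_i<0$ include all vertices of the pyramid $K$, which contains the sample. Their barycentre with weights $|r_i|$ is therefore interior to $K$. Move it to the origin. As $r$ is orthogonal to $\mathcal L$, the states with $r_i>0$ have the same weighted barycentre.

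Let $z_i^*=\theta z_i$ if $r_i>0$, and $z_i^*=z_i$ otherwise. Choose $\theta<1$ so close to $1$ that the first inequality of (6.6) holds at the $z_i^*$. At these states, $r$ is still orthogonal to $\mathcal L$.

The law picks $i$ uniformly, and then picks a uniform point of the $\varepsilon$-ball about $(z_i^*,r_i)$. Almost surely, for all large $n$, every $i$ has frequency within $\varepsilon$ of $1/n_0$. Consider such a sample, grouped by $i$. Below, $o(1)$ refers to $\varepsilon\to0$. It is uniform in the sample and in $\psi$, and so are the constants $C$.

By continuity of the normal equations, the affine fit $\phi$ is $o(1)$ on the sample. The residuals in group $i$ are thus $r_i+o(1)$, and $F(G)\le\eta F(\phi)$ for small $\varepsilon$.

To verify (2.1), let $\psi$ be a maximum of $k+1$ affine functions. The residuals are orthogonal to $\mathcal L$, so we may assume $\psi\ge0$ and $\psi(0)=0$. Fix $\theta<\theta'<1$ and put $S=\max_{\theta'K}\psi$. By convexity, $\psi$ is $CS$-Lipschitz on a fixed neighbourhood of $\theta K$.

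Let $U_+$ be $n_0/n$ times the sum of $|y-\phi|\psi$ over the observations with positive residual. Define $U_-$ in the same way for negative residuals. Applying (6.6) to $\psi(\theta\,\cdot)$ gives
$$U_+=\sum_{r_i>0}r_i\psi(\theta z_i)+o(1)S\le\sum_{r_i<0}|r_i|\psi(\theta z_i)+o(1)S\le\theta U_-+o(1)S .$$
In the last step, we replaced $\psi(\theta z_i)$ by the average of $\psi(\theta z)$ over the states $z$ of group $i$, at a cost of $o(1)S$, and then used $\psi(\theta z)\le\theta\psi(z)$.

For small $\varepsilon$, the convex hull of the mean states of the negative groups contains $\theta'K$. By Jensen's inequality, $S$ is at most the largest average of $\psi$ over one of these groups. Hence $S\le CU_-$, and $U_+\le(\theta+o(1))U_-\le U_-$ for small $\varepsilon$. This proves (2.1). □
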